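# MINIMAX RATES FOR NEARLY COLLINEAR SLOPES IN FUNCTIONAL ADDITIVE INDEX MODELS WITH UNKNOWN LINK FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax rate for the slopes of a functional regression model with $K\ge2$ additive indices when the slopes may be arbitrarily close to one another. The number $K$ is known, and the slopes are smooth in a known basis. The links are unknown Lipschitz functions whose smoothed average derivatives do not cancel and have rank at least $R$, a known number. The predictor has an unknown, possibly non-Gaussian law that satisfies moment and score bounds. The rate is an explicit function of the sample size $n$ and of the separation between the slopes, and one estimator attains it without knowing the separation. With no separation, the root mean squared error of the indices is of order $n^{-1/(4K-2R)}$. The rate of the functional linear model survives a shrinking separation only if $R=K$. For $R<K$, we also find the minimax boundary for testing whether one index is enough.

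**Key words and phrases:** Average derivatives, functional data analysis, minimax rate, projection pursuit, single index model, super-resolution.

## 1. Introduction

Index models allow a nonlinear regression on a random curve to be estimated at a polynomial rate. Chen, Hall and Müller (2011) proved such rates for prediction with one index and with a sum of several indices. The latter model is a functional form of projection pursuit (Friedman and Stuetzle (1981); Ferraty et al. (2013)). For one index, Huang and Wang (2022) showed that the slope can be estimated at the minimax rate of the functional linear model (Hall and Horowitz (2007)). Balasubramanian, Müller and Sriperumbudur (2022) obtained related results for Gaussian predictors.

The data analysis of Huang and Wang (2022, Section 5) raises a further problem. They noticed that the two slopes fitted to the Tecator spectra by Chen, Hall and Müller (2011) look alike, and asked whether one index would do. They addressed this by cross-validation. Behind it lie two theoretical questions. How accurately can nearly collinear slopes be estimated? How far apart must they be before the data can reject a single index?

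We know of no answer to either question, even for predictors of fixed dimension. Yuan (2011) treats identifiability. The rates of Chen (1991) assume a lower bound on the angles between the directions. Tensor methods (Janzamin, Sedghi and Anandkumar (2015); Balasubramanian, Fan and Yang (2018)) use a known design law and well-conditioned or incoherent directions. The tests of Li and Hsing (2010) concern the dimension of a reduction space under elliptical designs.

This paper answers the first question under the conditions of Section 3. The answer depends on the separation $\Delta$ of the slopes and on the number $R$ of linearly independent shapes among the $K$ links. Let $n^{-r/(2r+1)}$ be the root mean squared prediction rate of the linear model, and put $\Delta_n=\max\{\Delta,n^{-1/(4K-2R)}\}$. The minimax rate for the indices is

$$
\big(n\Delta_n^{2K-2R}\big)^{-r/(2r+1)}+n^{-1/2}\Delta_n^{-(2K-R-1)}. \tag{1.1}
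$$

We obtain the $L^2$ rate for the slopes as well. For $R<K$, we also answer the second question: a single index can be rejected exactly when the diameter of the set of slopes exceeds the order $n^{-r/\{2(K-R+1)r+1\}}$.

The closest results come from other fields. For $R=1$, the exponent $1/(4K-2)$ is the one found by Heinrich and Kahn (2018) and Wu and Yang (2020) for finite mixtures, and the second term of (1.1) has a counterpart in super-resolution (Batenkov, Goldman and Yomdin (2021)). Liu et al. (2022) showed that linearly independent snapshots improve resolution, which corresponds to $R=K$. From this literature we borrow annihilating polynomials and moment matching. Estimating a subspace first is an idea of Doss et al. (2023). We also use average derivatives (Härdle and Stoker (1989)), balancing weights (Hirshberg and Wager (2021)) and medians of means (Lugosi and Mendelson (2019)).

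Three difficulties remain. The required moments must be estimated at the root-$n$ rate, although the links and the design law are both unknown. The inversion of these moments must be sharp for signed vector weights of every rank. Finally, the two terms of (1.1) come from errors in different directions, and a bound in a single norm does not separate them.

Section 2 constructs the estimator and the test, and Section 3 states the results. Section 4 specializes them to two indices. All proofs are in the Supplementary Material below.

## 2. Methodology

### 2.1. Model and basis representation

We observe $n$ independent copies of $(X,Y)$, where $X$ is a square integrable random function on a compact interval $\mathcal I$ and

$$
Y=\sum_{k=1}^K\eta_k\Big(\int_{\mathcal I}X(t)\beta_k(t)\,dt\Big)+\varepsilon,\qquad K\ge2. \tag{2.1}
$$

Fix an orthonormal basis $\{\phi_j\}$ of $L^2(\mathcal I)$ and constants $\alpha_0>1$, $\alpha_1>1$ and $M\ge1$. The basis need not diagonalize the covariance of $X$. Each slope $\beta=\sum_j b_j\phi_j$ satisfies $|b_j|\le Mj^{-\alpha_1}$ and is normalized by $b_1=1$. Put

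$$
z_j=j^{\alpha_0/2}\int_{\mathcal I} X\phi_j,\qquad \theta(j)=j^{-\alpha_0/2}b_j,\qquad r=\frac{\alpha_0+2\alpha_1-1}{2}>1 .
$$

Then $\int X\beta=\langle\theta,z\rangle$, and $\theta$ belongs to the compact subset

$$
\Theta=\{\theta:\ \theta(1)=1,\ |\theta(j)|\le Mj^{-r-1/2}\text{ for all }j\}
$$

of $\ell^2$. We identify $\beta_k$ with $\theta_k$. The links belong to the class $\mathcal G$ of $M$-Lipschitz functions with $|\eta(0)|\le M$. Let $\mathcal F=\{\eta(\langle\theta,\cdot\rangle):\eta\in\mathcal G,\ \theta\in\Theta\}$.

Write $|\cdot|$ for the Euclidean or $\ell^2$ norm and $e_j$ for the coordinate vectors. Let $\Pi_p$ be the projection on $E_p=\mathrm{span}(e_1,\dots,e_p)$. For $0\le\nu\le\alpha_0/2$, define

$$
\|u\|_\nu^2=\sum_jj^{2\nu}u(j)^2,\qquad \tau=1-\nu/r\in(0,1].
$$

The choice $\nu=\alpha_0/2$ gives the $L^2$ distance between slopes. The choice $\nu=0$ controls the root mean squared error of the index. Our loss $\mathrm H_\nu$ is the Hausdorff distance, in the norm $\|\cdot\|_\nu$, between the estimated and the true sets of slopes.

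### 2.2. The signatures of the links

Fix integers $1\le R\le K$ and $J\ge 2K-1$, and a number $\sigma_0\in(0,1/2]$. Put

$$
d=2K-R,\qquad \Delta_0=n^{-1/(2d)}.
$$

With $\omega\sim N(0,\sigma_0^2)$, let $\bar\eta(u)=\mathrm E\,\eta(u+\omega)$ and $\bar f(z)=\mathrm E_\omega f(z+\omega e_1)$. The *signature* of the $k$th component is the vector of smoothed average derivatives

$$
s_k=\Big(\mathrm E\,\bar\eta_k^{(j)}(\langle\theta_k,z\rangle)\Big)_{j=d}^{J}.
$$

Its norm is at most a constant $C_0=C_0(M,\sigma_0,J)$. For $\kappa>0$, let $\mathcal S$ be the compact set of all $(s_1,\dots,s_K)$ with $|s_k|\le C_0$ such that

- $|\sum_{k\in I}s_k|\ge\kappa$ for every nonempty $I\subset\{1,\dots,K\}$;
- the $R$th largest singular value of the matrix $(s_1,\dots,s_K)$ is at least $\kappa$.

For $w=(w_1,\dots,w_d)\in(\ell^2)^d$, define the vector-valued multilinear form

$$
T_{\theta,s}(w)=\sum_{k=1}^Ks_k\prod_{i=1}^d\langle w_i,\theta_k\rangle .
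$$

We write $T$ for its value at the true parameters. Let $D_u$ denote the derivative in direction $u$, and put $\mathcal L_{j,w}f=D_{w_1}\cdots D_{w_d}D_{e_1}^{j-d}\bar f$. Since $\theta_k(1)=1$, the coordinate of $T(w)$ with label $j$ is $T_j(w)=\mathrm E\,\mathcal L_{j,w}f_0(z)$, where $f_0$ is the regression function.

### 2.3. The estimating equations

Consider a block of $N$ observations $(z^{(i)},Y_i)$ and unit vectors $w_1,\dots,w_d$. Choose $\hat\gamma\in\mathbb R^N$ to minimize $B(\gamma)+|\gamma|/N$, where

$$
B(\gamma)=\sup_{f\in\mathcal F}\Big|\frac1N\sum_{i=1}^N\big\{\gamma_if(z^{(i)})-\mathcal L_{j,w}f(z^{(i)})\big\}\Big| .
$$

The block estimate of $T_j(w)$ is $N^{-1}\sum_i\hat\gamma_iY_i$.

Now take a subsample of size at least $n/3$ and a subspace $\mathcal V\subset \ell^2$ of dimension at most $K$. For each power of two $p\in[1,\sqrt n]$, let $\mathcal N_p$ be a minimal $1/(2d)$-net of the unit sphere of $\mathcal V+E_p$. Cut the subsample into $p$ blocks of equal size, discarding any remainder. For $w\in\mathcal N_p^d$, let $\hat T_p(w)$ be the coordinatewise median of the $p$ block estimates. Define

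$$
\Psi_{\mathcal V}(\theta,s)=\max_p\ \sqrt{n/p}\ \max_{w\in\mathcal N_p^d}\big|\hat T_p(w)-T_{\theta,s}(w)\big| . \tag{2.2}
$$

### 2.4. Algorithm

Let $p_0$ be the largest power of two not exceeding $\Delta_0^{-2K/(2r+1)}$.

**Algorithm 1**

**Step 1.** On the first half of the sample, minimize $\Psi_{\{0\}}$ over $\Theta^K\times\mathcal S$. Call the minimizer $(\check\theta,\check s)$.

**Step 2.** Set $\mathcal V=\mathrm{span}(\Pi_{p_0}\check\theta_1,\dots,\Pi_{p_0}\check\theta_K)$.

**Step 3.** On the second half, minimize $\Psi_{\mathcal V}$ over $\Theta^K\times\mathcal S$. Call the minimizer $(\hat\theta,\hat s)$, and return $\{\hat\theta_1,\dots,\hat\theta_K\}$.

To test for a single index, compute $\Psi_{\{0\}}$ on the whole sample. Let $\Psi^*$ be its infimum over the one-term forms $s\prod_i\langle w_i,\theta\rangle$, with $\theta\in\Theta$ and $s$ unrestricted. Reject when $\Psi^*\ge x$, for a constant $x$.

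Neither procedure uses the separation, the exponent $\nu$, the links or the law of $X$. Both use the constants that define the model. Minimizers are chosen measurably. We make no claim about computing time.

## 3. Theoretical Properties

We use $c$ and $C$ for positive constants that do not depend on $n$ or $\Delta$, and $\|\cdot\|_{L^q}$ for norms of random variables. The conditions are as follows.

**(A1)** $\|\langle u,z\rangle\|_{L^{12}}\le M|u|$ for all $u\in\ell^2$.

**(A2)** For $d\le j\le J$, all unit vectors $w_1,\dots,w_j$ and all $f$ in the linear span of $\mathcal F$,
$$
|\mathrm E\,D_{w_1}\cdots D_{w_j}\bar f(z)|\le M\|f(z)\|_{L^{4/3}} .
$$

**(A3)** $\theta_k\in\Theta$ and $\eta_k\in\mathcal G$ for all $k$. Moreover, $\mathrm E(\varepsilon\mid X)=0$ and $\mathrm E(\varepsilon^2\mid X)\le M$.

**(A4)** $(s_1,\dots,s_K)\in\mathcal S$.

Condition (A2) bounds the higher-order scores of the design, which need not be known. It holds, for $M$ large enough, whenever $z=z^0+\sigma G$ with $\sigma\ge2\sigma_0$. Here $G$ has independent standard normal coordinates, and $z^0$ is arbitrary and independent of $G$.

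To verify this, put $\Lambda(v)=\exp\{\langle G,v\rangle/\sigma-|v|^2/(2\sigma^2)\}$, so that $\mathrm Ef(z+v)=\mathrm E\{f(z)\Lambda(v)\}$. The $j$th derivatives of $\Lambda$ at $te_1$ in unit directions have $L^4$ norm at most $C(1+|t|)^je^{3t^2/(2\sigma^2)}$. This bound is integrable under $N(0,\sigma_0^2)$, and Hölder's inequality gives (A2). Thus skewed and multimodal designs with dependent scores are allowed, and no linearity condition is imposed.

Some condition like (A4) is unavoidable. Two links $\eta$ and $-\eta$ that share a slope disappear from (2.1), and that slope is then arbitrary. For a centered Gaussian design, $s_k$ consists of rescaled Hermite coefficients of $\eta_k$. A Lipschitz function with finitely many nonzero Hermite coefficients is affine. Hence, in the collinear limit and for large $J$, (A4) is a quantitative form of two requirements. No group of links sums to an affine function, and the links span at least $R$ dimensions modulo affine functions.

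The first two lemmas control the stochastic error.

**Lemma 1.** *Under (A1)–(A3), the block estimate satisfies $\mathrm E|N^{-1}\sum_i\hat\gamma_iY_i-T_j(w)|\le CN^{-1/2}$, uniformly over unit vectors $w_1,\dots,w_d$.*

**Lemma 2.** *Assume (A1)–(A3), fix $\mathcal V$, and let $Z$ be the value of $\Psi_{\mathcal V}$ at the true parameters. Then $\Pr(Z>x)\le Cx^{-1/2}$. If $Z\le x$ and $\Psi_{\mathcal V}(\theta,s)\le x$, then for every $p$ in (2.2),*

$$
|T_{\theta,s}(w)-T(w)|\le4x\sqrt{p/n}\,\prod_{i=1}^d|w_i|,\qquad w_1,\dots,w_d\in\mathcal V+E_p. \tag{3.1}
$$

Let $\mathcal M(\Delta)$ be the set of models that satisfy (A1)–(A4) and $\min_{k\ne l}|\theta_k-\theta_l|\ge\Delta$. The value $\Delta=0$ is allowed, and the slopes may be linearly dependent. Put $\Delta_n=\max(\Delta,\Delta_0)$ and

$$
\rho_\nu(\Delta)=\big(n\Delta_n^{2K-2R}\big)^{-(r-\nu)/(2r+1)}+n^{-1/2}\Delta_n^{\,\tau-d}. \tag{3.2}
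$$

**Theorem 1.** *For every $\nu\in[0,\alpha_0/2]$, the output of Algorithm 1 satisfies*

$$
\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_{\Delta\ge0}\ \sup_{\mathcal M(\Delta)}\Pr\{\mathrm H_\nu>A\rho_\nu(\Delta)\}=0 .
$$

**Theorem 2.** *Suppose that $M$ is large enough and $\kappa$ is small enough. There exist $c,\Delta_*>0$ such that, for all large $n$, all $\Delta\in[0,\Delta_*]$ and all $\nu\in[0,\alpha_0/2]$, every estimator satisfies*

$$
\sup_{\mathcal M(\Delta)}\Pr\{\mathrm H_\nu\ge c\rho_\nu(\Delta)\}\ge c .
$$

*The bound already holds for a known Gaussian design, standard normal errors and infinitely differentiable links.*

Hence (3.2) is the minimax rate, with no logarithmic gap. Its first term comes from errors transverse to the span of the slopes. Its second term comes from slopes that slide along a cluster while the links compensate. There are three regimes.

For fixed $\Delta>0$, the squared $L^2$ rate is $n^{-(2\alpha_1-1)/(\alpha_0+2\alpha_1)}$ and the squared index rate is $n^{-(\alpha_0+2\alpha_1-1)/(\alpha_0+2\alpha_1)}$. These are the rates that Huang and Wang (2022) obtained for one index. Our assumptions differ from theirs: we need a known basis and (A2), but the links need only be Lipschitz.

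For $\Delta\to0$, the rate of the linear model is lost if $R<K$. If $R=K$, it is retained exactly when

$$
\Delta\gtrsim n^{-(1+2\nu)/\{(4r+2)(K-\tau)\}} .
$$

For $\Delta\le\Delta_0$, the rate is $n^{-\tau/(4K-2R)}$. When $\nu=0$, it does not depend on the smoothness of the slopes.

The proofs also cover ordinary projection pursuit, where the slopes lie in $E_q$ for a fixed $q\ge2$. The minimax rate is then $n^{-1/2}\Delta_n^{1-d}$. For the upper bound, fit within $E_q$ and use Step 2 of Section S3 and (S.4) with $\mathcal W=E_q$. For the lower bound, use the first construction of Section S4 with $v=e_2$.

We turn to testing. Let $\mathcal H_0$ consist of all models $Y=\eta(\langle\theta,z\rangle)+\varepsilon$ that satisfy (A1)–(A3). Let $\mathcal H_1(D)$ consist of the models in $\mathcal M(0)$ with $\max_{k,l}|\theta_k-\theta_l|\ge D$. The risk of a test is the sum of its maximal type I and type II error probabilities. Put

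$$
m=K-R+1,\qquad D_n=n^{-r/(2mr+1)} .
$$

**Theorem 3.** *(i) For every $\epsilon>0$, there exist $x$ and $A$ such that the test $\{\Psi^*\ge x\}$ of $\mathcal H_0$ against $\mathcal H_1(AD_n)$ has risk at most $\epsilon$ for all large $n$.*

*(ii) Suppose that $R<K$, that $M$ is large enough and that $\kappa$ is small enough. If $0<D=o(D_n)$, the minimax risk for testing $\mathcal H_0$ against $\mathcal H_1(D)$ tends to one.*

For $R=K$, we prove only the upper bound (i), and we do not claim that it is sharp.

## 4. The Two-Index Model

Table 1 gives the results for $K=2$ and $\nu=0$. The column $R=1$ allows the two links to have the same shape, and the column $R=2$ requires different shapes.

**Table 1.** Minimax rates for two indices under (A1)–(A4).

| | $R=1$ | $R=2$ |
|---|---|---|
| Error with no separation, $\Delta_0$ | $n^{-1/6}$ | $n^{-1/4}$ |
| Error for $\Delta\ge\Delta_0$ | $(n\Delta^2)^{-r/(2r+1)}+n^{-1/2}\Delta^{-2}$ | $n^{-r/(2r+1)}+n^{-1/2}\Delta^{-1}$ |
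| Linear-model rate holds exactly when | $\Delta\gtrsim1$ | $\Delta\gtrsim n^{-1/(4r+2)}$ |
| Boundary for rejecting one index | $n^{-r/(4r+1)}$ | at most $n^{-r/(2r+1)}$ |

In both columns, the testing boundary is polynomially smaller than $\Delta_0$. Detecting a second index is therefore much easier than locating the two slopes. This is the situation to keep in mind when two fitted slopes look alike.

## Supplementary Material

### S1. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We first bound the bracketing entropy of $\mathcal F$ in $L^4$. Put $U^*=M\sum_jj^{-r-1/2}|z_j|$. Then $\sup_\Theta|\langle\theta,z\rangle|\le U^*$ and $\|U^*\|_{L^{12}}\le C$. In particular, $\mathcal F$ has the envelope $M(1+U^*)\in L^4$.

Given a small $\epsilon>0$, let $q\asymp\epsilon^{-1/(r-1/2)}$. Partition $\Theta$ by a grid of mesh $\epsilon/q$ in the first $q$ coordinates. The logarithm of the number of cells is at most $Cq\log(1/\epsilon)$. Within a cell, the index varies by at most

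$$
(\epsilon/q)\sum_{j\le q}|z_j|+2M\sum_{j>q}j^{-r-1/2}|z_j|,
$$

which has $L^4$ norm at most $C\epsilon$.

Next, take a uniform $\epsilon$-net of $\mathcal G$ on $[-\epsilon^{-1/2},\epsilon^{-1/2}]$. Its log-cardinality is at most $C\epsilon^{-3/2}$. Replacing a link by its net point changes a member of $\mathcal F$ by at most $\epsilon+C(1+U^*)1\{U^*>\epsilon^{-1/2}\}$. This also has $L^4$ norm at most $C\epsilon$. Because $r>1$, we obtain

$$
\log N_{[\,]}(\epsilon,\mathcal F,L^4)\le C\epsilon^{-a}\quad\text{for some }a<2. \tag{S.1}
$$

Write $\mathcal L=\mathcal L_{j,w}$. By (A2) and the Hahn–Banach theorem, there is a function $\xi$ with $\|\xi(z)\|_{L^4}\le M$ such that $\mathrm E\,\mathcal Lf(z)=\mathrm E\,\xi(z)f(z)$ for all $f\in\mathcal F$. For $f=\eta(\langle\theta,\cdot\rangle)$, we have $\mathcal Lf=\bar\eta^{(j)}(\langle\theta,\cdot\rangle)\prod_i\langle w_i,\theta\rangle$. Thus $\mathcal Lf$ lies in a constant multiple of $\mathcal F$. By (S.1) and Hölder's inequality, the classes $\xi\mathcal F$ and $\mathcal L\mathcal F$ have bounded bracketing integrals and envelopes in $L^2$.

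For a class with envelope $F$, the expected supremum of the centered sample mean is at most

$$
CN^{-1/2}\int_0^{\|F\|_{L^2}}\{1+\log N_{[\,]}(\epsilon,\cdot,L^2)\}^{1/2}d\epsilon
$$

(van der Vaart (1998, Corollary 19.35)). Hence the weights $\gamma_i^*=\xi(z^{(i)})$ satisfy $\mathrm E\{B(\gamma^*)+|\gamma^*|/N\}\le CN^{-1/2}$. The minimizer $\hat\gamma$ satisfies the same bound.

The error of the block estimate is at most

$$
KB(\hat\gamma)+\Big|\frac1N\sum_i\hat\gamma_i\varepsilon_i\Big|+\Big|\frac1N\sum_i\mathcal Lf_0(z^{(i)})-\mathrm E\,\mathcal Lf_0(z)\Big| .
$$

The weights depend only on the predictors, so the middle term has conditional mean at most $\sqrt M|\hat\gamma|/N$. The last term is a centered mean of bounded variables. ∎

*Proof of Lemma 2.* Each block has at least $cn/p$ observations. By Lemma 1 and Markov's inequality, a block estimate errs by more than $x\sqrt{p/(Jn)}$ with probability at most $C/x$. The median errs by this much only if at least half of the blocks do. That has probability at most $2^p(C/x)^{p/2}$.

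There are at most $J(1+4d)^{d(p+K)}$ pairs $(j,w)$ at level $p$. A union bound gives $\Pr(Z>x)\le C\sum_{p\ge1}(C/x)^{p/2}$, which proves the first claim.

For the second claim, the difference of the two forms is at most $2x\sqrt{p/n}$ on $\mathcal N_p^d$. Replace the arguments by net points one at a time. This shows that the norm of a $d$-linear form is at most its maximum on $\mathcal N_p^d$ plus half of its norm. ∎

### S2. An isolation lemma

On the hyperplane $\{x:x(1)=1\}$, an affine function is linear, because $\langle u,x\rangle-a=\langle u-ae_1,x\rangle$. We call such a function a *form in* $\mathcal W$ if its coefficient vector lies in the subspace $\mathcal W$. Its *norm* is the norm of that vector. The constant $1$ is the form $\langle e_1,\cdot\rangle$. Hence (3.1) applies to any product of at most $d$ forms in $\mathcal V+E_p$. A form in $\mathcal W$ takes the same value at a point and at its projection on $\mathcal W$.

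Given a point $x_1$ and a point $y\ne x_1$, put

$$
\ell_y(x)=\frac{\langle x-y,\,x_1-y\rangle}{|x_1-y|}.
$$

This function is $1$-Lipschitz, with $\ell_y(y)=0$ and $\ell_y(x_1)=|x_1-y|$.

**Lemma 3.** *Let $\mathcal W$ be a finite-dimensional subspace containing $e_1$. Let $x_1,\dots,x_K\in\mathcal W$ satisfy $x_k(1)=1$ and $|x_k|\le C$, and let $(s_k)\in\mathcal S$ and $0<h\le C$. Suppose that the real numbers $q_1,\dots,q_K$ satisfy*

$$
|q_k-q_1|\le2^K|q_1|\,|x_k-x_1|/h\qquad\text{whenever }|x_k-x_1|<h. \tag{S.2}
$$

*Then there is a product $P$ of at most $K-R$ forms in $\mathcal W$, each of bounded norm, such that*

$$
\Big|\sum_ks_kP(x_k)q_k\Big|\ge c\,h^{K-R}|q_1| .
$$

*Proof.* Let $\delta\in(0,1/2)$ be a constant to be chosen. One of the $K$ shells $\{\delta^{i+1}h\le|x-x_1|<\delta^ih\}$, $0\le i<K$, contains no $x_k$. Let $\varrho$ be its outer radius, and put $I=\{k:|x_k-x_1|<\delta\varrho\}$. Every point outside $I$ is at distance at least $\varrho$ from $x_1$.

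Put $s_I=\sum_{k\in I}s_k$, which is nonzero. The vectors $s_I$ and $s_k$, $k\notin I$, span at least $R-|I|+1$ dimensions, because adding $|I|-1$ vectors recovers the full span. Hence there is a set $I'$, disjoint from $I$ and of size $\max(R-|I|,0)$, such that $s_I$ and $(s_k)_{k\in I'}$ are linearly independent.

The smallest singular value of this family, maximized over $I'$, is a positive continuous function on the compact set $\mathcal S$. So, for a suitable $I'$, there is a vector $\lambda$ with

$$
\lambda^Ts_I=1,\qquad \lambda^Ts_k=0\ \ (k\in I'),\qquad |\lambda|\le C,
$$

where $C$ does not depend on $\delta$.

Let $P=\prod_{k\notin I\cup I'}\ell_{x_k}$. It has at most $K-R$ factors, and $P(x_1)\ge c(\delta)h^{K-R}$. For $k\in I$, each factor at $x_k$ differs from its value at $x_1$ by a relative amount at most $\delta$. By (S.2), $|q_k-q_1|\le2^K\delta|q_1|$ for these $k$. Therefore

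$$
\lambda^T\sum_ks_kP(x_k)q_k=\sum_{k\in I}\lambda^Ts_k\,P(x_k)q_k=P(x_1)q_1\{1+O(\delta)\}.
$$

Choose $\delta$ so that the last factor is at least $1/2$. ∎

Condition (S.2) holds automatically if $|x_k-x_1|\ge h$ for all $k\ge2$.

### S3. Proof of Theorem 1

For $\theta,\theta'\in\Theta$, we have

$$
\|\theta-\Pi_p\theta\|_\nu\le Cp^{\nu-r},\qquad\|\theta-\theta'\|_\nu\le C|\theta-\theta'|^\tau. \tag{S.3}
$$

The second bound follows from the first by splitting at $p\asymp|\theta-\theta'|^{-1/r}$.

Apply Lemma 2 to the first half of the sample, and conditionally on $\mathcal V$ to the second half. Outside an event of probability at most $Cx^{-1/2}$, both fits satisfy (3.1). We argue off that event, and constants may now depend on $x$. Put $\mathcal W=\mathcal V+E_1\subset E_{p_0}$.

**Step 1: all true and estimated slopes are close to $\mathcal W$.** Since $2Kr>2r+1$ and $n^{-1/2}=\Delta_0^d$,

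$$
p_0^{-r}=o(\Delta_0),\qquad\sqrt{p_0/n}=o(\Delta_0^{K-R+1}).
$$

Put $x_k=\Pi_{p_0}\theta_k$ and $h=\mathrm{dist}(x_1,\mathcal W)$, and suppose that $h>0$. Choose a unit vector $u\in E_{p_0}$, orthogonal to $\mathcal W$, with $\langle u,x_1\rangle=h$. Apply Lemma 3 in $E_{p_0}$ with $q_k=\langle u,x_k\rangle$.

The product $P\langle u,\cdot\rangle$ vanishes at every $\check\theta_l$. Hence (3.1) gives $h^{K-R+1}\le C\sqrt{p_0/n}$, and so $h=o(\Delta_0)$. The same holds for every $k$. It also holds with $(\hat\theta,\hat s)$ in place of the truth, because both fitted forms are within $C\sqrt{p_0/n}$ of $T$ on $E_{p_0}$. By (S.3), every $\theta_k$ and every $\hat\theta_k$ is within $o(\Delta_0)$ of $\mathcal W$.

**Step 2: the bound without separation.** From now on, $x_k$ and $y_k$ denote the projections of $\theta_k$ and $\hat\theta_k$ on $\mathcal W$. Suppose that $h=\min_l|x_1-y_l|>0$, and put $Q=\prod_{l=1}^K\ell_{y_l}$. The numbers $q_k=Q(x_k)$ satisfy (S.2), and $q_1\ge h^K$.

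With $P$ from Lemma 3, $PQ$ is a product of at most $d$ forms in $\mathcal W$. It vanishes at every $\hat\theta_l$. By (3.1) with $p=1$, we get $h^d\le Cn^{-1/2}$, that is, $h\le C\Delta_0$.

The roles of the truth and the fit can be exchanged, because $\hat s\in\mathcal S$. Together with Step 1, this gives $\mathrm H_0\le C_1\Delta_0$ for some constant $C_1\ge1$.

If $\Delta\le8C_1\Delta_0$, then (S.3) gives

$$
\mathrm H_\nu\le C\Delta_0^\tau\le Cn^{-1/2}\Delta_n^{\tau-d},
$$

which is the required bound.

**Step 3: separated slopes.** Let $\Delta>8C_1\Delta_0$, so that $\Delta_n=\Delta$. After relabeling, $|\hat\theta_k-\theta_k|\le\Delta/8$ for every $k$. For $k\ne l$, put $\Delta_{kl}=|\theta_k-\theta_l|$. By Step 1, for large $n$, the four distances

$$
|x_k-x_l|,\quad|x_k-y_l|,\quad|y_k-y_l|,\quad|\hat\theta_k-\hat\theta_l|
$$

all lie in $[\Delta_{kl}/2,\,2\Delta_{kl}]$. Lemma 3 therefore applies with $h=\Delta/2$ and arbitrary $q_k$. Repeating Step 2 with this $h$ gives

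$$
|x_1-y_1|\prod_{l\ge2}\Delta_{1l}\le Cn^{-1/2}\Delta^{R-K}. \tag{S.4}
$$

Choose a power of two $p\asymp(n\Delta^{2K-2R})^{1/(2r+1)}$. For large $n$, it lies in $[1,\sqrt n]$. By duality, there is a vector $u\in E_p$ such that

$$
\langle u,\theta_1-\hat\theta_1\rangle=\|\Pi_p(\theta_1-\hat\theta_1)\|_\nu,\qquad|u|\le p^\nu,\qquad|\langle u,\cdot\rangle|\le\|\cdot\|_\nu .
$$

Put $\ell(\theta)=\langle u,\theta-\hat\theta_1\rangle$. This is a form in $E_p$ of norm at most $Cp^\nu$. For $l\ge2$, define

$$
a_l=\ell(\hat\theta_l),\qquad L_l(\theta)=\prod_{i\ne l}\frac{\langle\theta-y_i,\,y_l-y_i\rangle}{|y_l-y_i|^2}.
$$

By (S.3), $|a_l|\le C\Delta_{1l}^\tau$. Each $L_l$ is a product of $K-1$ forms in $\mathcal W$, and the product of their norms is at most $C\Delta_{1l}^{-1}\Delta^{2-K}$. Moreover, $L_l(\hat\theta_i)=1\{i=l\}$. Hence

$$
Q=\ell-\sum_{l\ge2}a_lL_l
$$

vanishes at every $\hat\theta_i$.

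Apply Lemma 3 with $q_k=Q(\theta_k)$. Use (3.1) at level $p$ for $P\ell$, and at level $1$ for each $PL_l$. Since $\tau\le1$ and $\Delta_{1l}\ge\Delta$, this yields

$$
\Delta^{K-R}|Q(\theta_1)|\le Cp^\nu\sqrt{p/n}+Cn^{-1/2}\Delta^{\tau+1-K}.
$$

Because $\Delta$ is bounded, it follows that $|Q(\theta_1)|\le Cp^{\nu-r}+Cn^{-1/2}\Delta^{\tau-d}$.

For the remaining terms, (S.4) gives

$$
|a_lL_l(\theta_1)|\le C\Delta_{1l}^\tau\,\frac{|x_1-y_1|\prod_{i\ne1,l}\Delta_{1i}}{\Delta_{1l}\,\Delta^{K-2}}
\le Cn^{-1/2}\Delta^{2-d}\Delta_{1l}^{\tau-2}\le Cn^{-1/2}\Delta^{\tau-d}.
$$

Therefore $\ell(\theta_1)\le C\rho_\nu(\Delta)$. Adding the tail bound in (S.3) gives $\|\hat\theta_1-\theta_1\|_\nu\le C\rho_\nu(\Delta)$. The other slopes are treated in the same way. Letting $x\to\infty$ completes the proof. ∎

### S4. Proof of Theorem 2

Let $\varepsilon,z_1,z_2,\dots$ be independent standard normal variables. Conditions (A1) and (A2) hold for large $M$. The Kullback–Leibler divergence between samples with regression functions $f$ and $f'$ is $n\|f-f'\|_{L^2}^2/2$.

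We use two standard facts (Tsybakov (2009, Theorems 2.2 and 2.5)). Suppose that some hypotheses are pairwise $2\rho$ apart in a metric. Then every estimator errs by at least $\rho$, with probability bounded away from zero under one of them, in either of the following cases:

- there are two hypotheses and their divergence is bounded;
- there are $L+1\ge3$ hypotheses and all divergences are at most $(\log L)/16$.

Put $g_1(u)=\cos u+\sin u$. Its signature at the slope $e_1$ is nonzero. The derivatives of a normal density are linearly independent, and $J-d+1\ge R$. We can therefore choose smooth, compactly supported $g_2,\dots,g_R$ such that the signatures of $g_1,\dots,g_R$ at $e_1$ are linearly independent.

Call a $K\times R$ matrix $A$ *admissible* if it has rank $R$ and no nonempty set of its rows sums to zero. Signatures are linear in the link and continuous in $|\theta|$. So, for large $M$ and small $\kappa$, the links $\eta_k=\sum_iA_{ki}g_i$ satisfy (A3) and (A4) whenever $A$ is close to a fixed admissible matrix and all slopes in $\Theta$ are close to $e_1$. A small $\Delta_*$ ensures this closeness below.

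Since $\mathcal M(\Delta_n)\subset\mathcal M(\Delta)$, it suffices to bound the risk over $\mathcal M(\Delta_n)$ by each term of (3.2) separately.

**The second term.** Consider the map $(\pi,t)\mapsto(\sum_{k\le K}\pi_kt_k^j)_{j=0}^{2K-1}$ at the point $\pi_k=1$, $t_k=2k$. Its Jacobian is nonsingular, because a polynomial of degree at most $2K-1$ with $K$ double zeros vanishes.

By the inverse function theorem, there is a smooth curve $(\pi(y),t(y))$ through this point along which the moments of orders $0,\dots,2K-2$ are constant and the last moment increases by $y$. We have $t'(0)\ne0$. Otherwise, the Vandermonde system formed by the first $K$ moments would force $\pi'(0)=0$ as well.

Let $q=\lfloor c\Delta_n^{-1/r}\rfloor\ge1$ and $v=q^{-1/2}\sum_{q<j\le2q}e_j$. Define

$$
\theta_k(y)=e_1+\Delta_nt_k(y)v,\qquad A_{ki}(y)=\pi_k(y)t_k(y)^{i-1}.
$$

The matrix $A(0)$ has rank $R$ and a positive first column, so it is admissible. For small $c$ and $|y|$, the slopes lie in $\Theta$ and are $\Delta_n$-separated. Since $\|v\|_\nu\ge q^\nu$, the sets of slopes at $y$ and at $0$ are at Hausdorff distance at least $c|y|\Delta_n^\tau$.

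With $V=\langle v,z\rangle$, the regression function is

$$
f_y=\sum_{i\le R}\sum_{k\le K}\pi_k(y)t_k(y)^{i-1}g_i\{z_1+\Delta_nt_k(y)V\}.
$$

Expand each $g_i$ about $z_1$ to order $d-1$. The polynomial part involves only moments of order at most $(R-1)+(d-1)=2K-2$, so it does not depend on $y$. The remainder and its derivative in $t_k$ are bounded by $C|\Delta_nV|^d$. Hence

$$
\|f_y-f_0\|_{L^2}\le C|y|\Delta_n^d .
$$

Take $y=cn^{-1/2}\Delta_n^{-d}$, which is at most $c$. The divergence is then bounded, and we obtain the lower bound $cn^{-1/2}\Delta_n^{\tau-d}$.

**The first term.** Recall that $m=K-R+1$. For distinct positive $t_1,\dots,t_m$, put $\pi_k=\prod_{l\ne k}t_l/(t_l-t_k)$. Lagrange interpolation at zero gives

$$
\sum_{k\le m}\pi_k=1,\qquad\sum_{k\le m}\pi_kt_k^j=0\quad(1\le j\le m-1). \tag{S.5}
$$

Each nonempty partial sum of the $\pi_k$ is a rational function of $t$. It is not identically zero, because it tends to one when one of its own nodes tends to zero. Fix $t$ so that none of these sums vanishes. The weights are invariant under scaling of $t$, so we may assume that $t_k\ge1$ and $|t_k-t_l|\ge1$.

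Use the links $\pi_1g_1,\dots,\pi_mg_1,g_2,\dots,g_R$, whose matrix is admissible. Let $p\asymp(n\Delta_n^{2K-2R})^{1/(2r+1)}$. Let $\zeta$ have coordinates $\pm c_0p^{-r-1/2}$ for $p<j\le2p$, and zero elsewhere. Take the slopes

$$
e_1+t_k(\Delta_ne_2+\zeta)\quad(1\le k\le m),\qquad e_1-i\Delta_ne_2\quad(1\le i\le R-1).
$$

They are $\Delta_n$-separated, and they lie in $\Theta$ for small $c_0$. Moreover, $|\zeta|=c_0p^{-r}\le Cp_0^{-r}=o(\Delta_n)$.

Put $F(a)=\sum_{k\le m}\pi_kg_1(z_1+t_ka)$. By (S.5) and Taylor's formula, $|F'(a)|\le C|a|^{m-1}$. The regression function depends on $\zeta$ only through $F(\Delta_nz_2+\langle\zeta,z\rangle)$. Therefore

$$
n\|f_\zeta-f_{\zeta'}\|_{L^2}^2\le Cn\Delta_n^{2K-2R}c_0^2p^{-2r}\le Cc_0^2p .
$$

By the Varshamov–Gilbert bound, there are more than $2^{p/8}$ sign patterns that differ pairwise in at least $p/8$ places. For two such patterns, consider the first slope under $\zeta$. On those places, it differs by at least $c_0p^{-r-1/2}$ per coordinate from every slope under $\zeta'$. The Hausdorff distance is thus at least $cp^{\nu-r}$. Taking $c_0$ small gives the first term of (3.2). ∎

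### S5. Proof of Theorem 3

*(i)* Lemma 2 applies under both hypotheses, because zero links are allowed in (A3). Under $\mathcal H_0$, we have $\Psi^*\le Z$. Choose $x$ so that $\Pr(Z\ge x)\le\epsilon/2$.

Under $\mathcal H_1(AD_n)$, suppose that $Z<x$ and $\Psi^*<x$. Then (3.1) holds for a one-term form with some slope $\theta$. Take a power of two $p\asymp n^{1/(2mr+1)}$, so that $p^{-r}\asymp D_n$ and $\sqrt{p/n}\asymp D_n^m$. Put $x_k=\Pi_p\theta_k$ and $y=\Pi_p\theta$.

After relabeling, $h=|x_1-y|\ge AD_n/2-CD_n$. Apply Lemma 3 in $E_p$ with $q_k=\ell_y(x_k)$. The product $P\ell_y$ vanishes at $\theta$, so (3.1) gives $h^m\le CxD_n^m$. This is impossible for large $A$. Hence the type II error probability is at most $\epsilon/2$.

*(ii)* Here $m\ge2$. Use the design, the errors and the functions $g_i$ of Section S4, and take $(\pi,t)$ as in (S.5). Under the null, let $f_0=\sum_{i\le R}g_i(z_1)$.

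Let $q=\lfloor cD^{-1/r}\rfloor$. Let $v$ have independent, equally likely coordinates $\pm q^{-1/2}$ for $q<j\le2q$, and zero elsewhere. Under the alternative, give the link $\pi_ke^{t_k^2D^2/2}g_1$ the slope $e_1+t_kDv$, for $k\le m$. Give $g_2,\dots,g_R$ the slope $e_1$. For small $c$ and large $n$, this model belongs to $\mathcal H_1(D)$. Denote its regression function by $f_v$.

Put $V=\langle v,z\rangle$ and $\delta_v=f_v-f_0$. With $\mathrm{He}_j$ the Hermite polynomials, let

$$
\Gamma(a)=e^{\mathrm iaV+a^2/2}=\sum_{j\ge0}\frac{(\mathrm ia)^j}{j!}\mathrm{He}_j(V).
$$

Then

$$
\delta_v=\sqrt2\,\mathrm{Re}\Big[e^{\mathrm i(z_1-\pi/4)}\sum_{k\le m}\pi_k\{\Gamma(t_kD)-1\}\Big].
$$

By (S.5), only Hermite polynomials of degree at least $m$ occur in $\delta_v$. By Taylor's formula, $|\delta_v|\le C\min\{1,D^m(1+|V|)^m\}$.

For two vectors $v$ and $v'$, orthogonality of the Hermite polynomials gives

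$$
\mathrm E\,\delta_v\delta_{v'}=\sum_{j\ge m}a_j\langle v,v'\rangle^j,\qquad a_j\ge0,\quad\sum_ja_j=\mathrm E\,\delta_v^2\le CD^{2m}.
$$

Since $m\ge2$ and $\delta_v$ is bounded,

$$
\mathrm E\,e^{\delta_v\delta_{v'}}\le1+CD^{2m}\langle v,v'\rangle^2+CD^{4m}.
$$

Let $\chi^2$ be the chi-squared divergence of the mixture over $v$ from the null. With $v'$ an independent copy of $v$,

$$
1+\chi^2=\mathrm E_{v,v'}\big(\mathrm E\,e^{\delta_v\delta_{v'}}\big)^n\le e^{CnD^{4m}}\big(1-2CnD^{2m}/q\big)^{-1/2}.
$$

The inequality uses the fact that $\sqrt q\langle v,v'\rangle$ is a normalized sum of independent signs. Because $D=o(D_n)$, we have $nD^{2m}/q\le CnD^{2m+1/r}\to0$ and $nD^{4m}\to0$. Hence $\chi^2\to0$, and the minimax risk tends to one. ∎
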